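\documentclass[a4paper]{amsart}
\usepackage{amssymb,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand*\RR{\mathbb{R}}
\newcommand*\NN{\mathbb{N}}
\newcommand*\TT{\mathbb{T}}
\newcommand*\MM{\mathcal{M}}
\newcommand*\PP{\mathcal{P}}
\newcommand*\Cont{\mathcal{C}}
\newcommand*\one{\mathbf{1}}
\newcommand*\ee{\mathbf{e}}
\newcommand*\dd{\,\mathrm{d}}
\newcommand{\scl}[2]{\langle #1,#2\rangle}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\title[Identifiability with known movement]{Ghosts and identifiability for emission tomography with known movement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In Positron Emission Tomography (PET), finitely many detectors cannot determine a static image in continuum. Under a known movement, each detector records a whole function of time, and we ask whether some movement makes the image identifiable. For piecewise polynomial detectors and rigid movements, finite length is the exact barrier. Every movement of finite length leaves invisible perturbations of class $\Cont^k$, for every finite $k$ and inside every ball. On the other hand, a single detector determines all measures under a suitable movement with any prescribed modulus of continuity weaker than Lipschitz, and all $\Cont^\infty$ images under a suitable Lipschitz movement. In dimension $p$, the least length needed to determine the moments up to order $n$ is shown to be of order $n^{p-1}$.
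\end{abstract}

\maketitle

\section{Introduction}

In Positron Emission Tomography (PET), an image $\mu$, a nonnegative measure on a compact $K\subset\RR^p$, is observed through $m$ detectors with responses $a_1,\dots,a_m$. If the phantom is at rest, the counts are Poisson variables with means $\scl{\mu}{a_i}$ \cite{SV}. Whatever the dose, only $m$ numbers can be learnt about~$\mu$.

Pouchol and Verdier \cite{PV} derived the statistical model for a phantom undergoing a known movement $(\varphi_t)_{0\leq t\leq1}$. The detection times in detector $i$ then form a Poisson process with intensity
\begin{equation}\label{beta}
\beta_i^\mu(t)=\int_K a_i(\varphi_t(x))\dd\mu(x).
\end{equation}
Their purpose is to remove motion blur, and their benchmark is the static reconstruction. Yet \eqref{beta} replaces $m$ numbers by $m$ functions, so that counting dimensions no longer rules out recovering $\mu$ exactly. \emph{Can a known movement make a scanner with finitely many detectors see everything, and how much movement does this take?}

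Known motion has been used to improve sampling in PET \cite{VR}, and to supply the missing views of parametric objects \cite{BOY}. Resolution after motion compensation is studied in \cite{CF} for discrete images, and null spaces in \cite{Hahn} for the dynamic Radon transform. Path length is also the cost minimised in mobile sampling of bandlimited fields \cite{GRUV}. We have not found the above question in the literature.

The closest results concern \emph{ghosts}, that is, objects which produce no data. Finitely many parallel projections always admit ghosts, whereas infinitely many determine a compactly supported object in the plane \cite{Renyi,SSW,Louis}; see \cite{HSSW} for fans. Such ghosts are obtained by differentiating once along each family of lines, which relies on the special geometry of these families.

For more general movements, the relevant theory is that of linear superpositions. Vitushkin and Henkin \cite{VH} showed that on a planar domain, sums $\sum_i p_i\,h_i(q_i)$ with fixed continuous $p_i$ and fixed $q_i\in\Cont^1$ are nowhere dense among continuous functions; see also \cite{Fridman,Kaufman}. This applies on open sets which the detector edges sweep regularly and finitely many times, and it yields ghosts which are merely measures. A movement of finite length may shake at every scale, and then no such open set need exist.

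\subsection*{Contributions.}
We answer the question for rigid movements and piecewise polynomial detectors, such as strips or tubes with triangular or trapezoidal profiles.
\begin{itemize}
\item First, no movement of finite length determines the image. There are nonzero ghosts of class $\Cont^k$, for every finite $k$, in every ball (Theorem~\ref{main}). The proof also extends the classical non-uniqueness theorem for the Radon transform from finitely many directions to arbitrary rectifiable curves of hyperplanes.
\item Second, this is sharp with respect to both the movement and the image. One strip detector determines all measures as soon as the Lipschitz condition is relaxed, however slightly (Theorem~\ref{rough}). It determines all $\Cont^\infty$ images in a single translation, accompanied by a tremor of arbitrarily small total rotation (Theorem~\ref{tremor}).
\item Third, the least length needed to determine the moments up to order $n$ is of order $n^{p-1}$ (Corollary~\ref{length}). In this sense, no movement improves on translate--rotate scanning by more than a constant factor.
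\end{itemize}

\subsection*{Outline of the paper}
Section~\ref{sec2} sets up the model and relates ghosts to the consistency of maximum likelihood. Section~\ref{sec3} contains the analytic core, a quantitative result on superpositions over measurable sets. Ghosts are constructed in Section~\ref{sec4}, and movements which remove them in Section~\ref{sec5}. Section~\ref{sec6} discusses the assumptions and what remains open.

\section{Ghosts of the statistical model}\label{sec2}

\subsection{Notations}
We fix $p\geq2$ and a compact $K\subset\RR^p$ with nonempty interior. Signed and nonnegative Radon measures on $K$ form the sets $\MM(K)$ and $\MM_+(K)$, and integrable functions are identified with measures. We write $\PP_n$ for the polynomials of degree at most $n$, $|S|$ for the Lebesgue measure of $S$, and $\one_S$ for its indicator. Constants $c,C>0$ may change from line to line.

\subsection{Modelling}
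The responses $a_i$ are continuous and nonnegative. They are defined on all of $\RR^p$, since the movement need not preserve $K$. A \emph{movement} is a continuous map $(t,x)\mapsto\varphi_t(x)$ from $[0,1]\times\RR^p$ to $\RR^p$. It acts on images by push-forward, which is the mass-preserving action of \cite{PV}.

At dose $s\in\NN$, the data is the superposition of $s$ independent Poisson processes on $Z:=\{1,\dots,m\}\times[0,1]$, each with the intensity $\beta^\mu$ given by \eqref{beta}. A measure $\sigma\in\MM(K)$ is a \emph{ghost} if
\[
\scl{\sigma}{a_i\circ\varphi_t}=0,\qquad i=1,\dots,m,\quad t\in[0,1].
\]
Two images produce data with the same law if and only if their difference is a ghost. We say that the movement \emph{determines the moments up to order $n$} if every ghost annihilates $\PP_n$.

\subsection{Assumptions on the detectors and the movement}
We shall refer to the following two assumptions.
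\begin{description}
\item[Piecewise polynomial detectors] There are $M$ distinct hyperplanes $F_1,\dots,F_M$, called \emph{walls}, and $d\in\NN$ such that
\begin{equation}\label{poly}
\text{each $a_i$ is in $\PP_d$ on each component of }\RR^p\setminus(F_1\cup\dots\cup F_M).
\end{equation}
\item[Rigidity] The movement has the form
\begin{equation}\label{rigid}
\varphi_t(x)=R_tx+c_t,\qquad R_t\in SO(p),\quad c_t\in\RR^p.
\end{equation}
\end{description}
The \emph{length} $L\in[0,+\infty]$ of a rigid movement is that of the path $t\mapsto\varphi_t$ for the norm $\|\varphi\|:=\max_{x\in K}|\varphi(x)|$ on affine maps.

\begin{remark}\label{param}
Ghosts only depend on the set of positions visited. If $L<\infty$, we may therefore assume that $t\mapsto\varphi_t$ is $L$-Lipschitz. Our non-uniqueness results also cover movements of bounded variation with jumps, as in gated models, since each jump can be filled in by a rigid path of comparable length.
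\end{remark}

\subsection{Maximum likelihood}
Let $\Pi_s$ be the counting measure of the data divided by $s$, and let $f:=\sum_i\int_0^1a_i\circ\varphi_t\dd t$. By \cite{PV}, the normalised negative log-likelihood is
\[
\ell_s(\nu)=\scl{\nu}{f}-\int_Z\log\beta^\nu\dd\Pi_s,\qquad\nu\in\MM_+(K).
\]
If $f>0$ on $K$, it has minimisers, and they satisfy $\scl{\nu}{f}=\Pi_s(Z)$. A standard argument, in the spirit of \cite{KW}, shows that ghosts are the only obstacle to consistency.

\begin{proposition}\label{consistent}
If zero is the only ghost, then for every image $\mu$, almost surely, any minimisers $\hat\mu_s$ of $\ell_s$ converge weak-$*$ to $\mu$ as $s\to\infty$. Otherwise, no estimator is consistent for all images.
\end{proposition}

\begin{proof}
The positive and negative parts of a nonzero ghost are distinct images giving data with the same law. This proves the second claim.

Assume that zero is the only ghost. No Dirac mass is a ghost, so the continuous function $f$ is positive on $K$. By the law of large numbers, almost surely, $\Pi_s\to\beta^\mu$ weak-$*$ and $\int\log\beta^\mu\dd\Pi_s\to\int_Z\beta^\mu\log\beta^\mu$. In particular, $(\hat\mu_s)$ is bounded.

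Let $\hat\mu_s\to\nu$ along a subsequence. The functions $a_i\circ\varphi_t$ form a compact subset of $\Cont(K)$, so $\beta^{\hat\mu_s}\to\beta^\nu$ uniformly. From $\ell_s(\hat\mu_s)\leq\ell_s(\mu)$ we get, for all $\varepsilon>0$,
\[
\int_Z\big(\beta^\nu-\beta^\mu\log(\beta^\nu+\varepsilon)\big)\leq\int_Z\big(\beta^\mu-\beta^\mu\log\beta^\mu\big).
\]
Letting $\varepsilon\to0$, the Kullback--Leibler divergence between $\beta^\mu$ and $\beta^\nu$ vanishes. Hence $\nu-\mu$ is a ghost, and $\nu=\mu$.
\end{proof}

\section{Superpositions on measurable sets}\label{sec3}

This section is independent of the model. We work in $\RR^{p+1}$, where the extra variable will later be a scale, and $y\in\RR^p$ denotes the last $p$ coordinates of a point. We fix $d'\in\NN$ and let $\ee(y)\in\RR^E$ be the vector of all monomials in $y$ of degree at most $d'$.

Let $O\subset\RR^{p+1}$ be open, $N\geq1$, and let $q_1,\dots,q_N\in\Cont^1(O)$ satisfy
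\begin{equation}\label{web}
\partial_1q_i\neq0,\qquad\nabla q_i\wedge\nabla q_j\neq0\quad(i\neq j)\qquad\text{on }O.
\end{equation}
Our goal is to show that on any set of positive measure, the sums $\sum_ih_i(q_i)\cdot\ee(y)$, with arbitrary $h_i\colon\RR\to\RR^E$, approximate only few polynomials.

\subsection{Rescaling}
Let $S\subset O$ be measurable and let $\bar z\in S$ be a density point. For small $r>0$, set
\[
\theta_i:=\frac{\nabla q_i(\bar z)}{|\nabla q_i(\bar z)|},\qquad
q_i^r(\xi):=\frac{q_i(\bar z+r\xi)-q_i(\bar z)}{r|\nabla q_i(\bar z)|},\qquad q_i^0(\xi):=\theta_i\cdot\xi.
\]
Then $q_i^r\to q_i^0$ in $\Cont^1$ on bounded sets. The substitution $z=\bar z+r\xi$ turns functions of the form $h(q_i)\cdot\ee$ into functions of the form $h(q_i^r)\cdot\ee$, and conversely. Define
\[
D:=\{\xi:\ |\xi|<2,\ |\theta_i\cdot\xi|<1\text{ for all }i\},\qquad S_r:=\{\xi\in D:\ \bar z+r\xi\in S\},
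\]
so that $|D\setminus S_r|\to0$. Since $|\theta_i\cdot\theta_j|<1$ for $i\neq j$, the convex set $D$ contains a thin open cylinder with axis $(-\theta_i,\theta_i)$. The areas of its sections $\{\theta_i\cdot\xi=s\}$, $|s|<1$, are therefore at least $3\delta$ for some $\delta>0$.

For a function $w$ on $D$ and a map $\pi$, we denote by $\pi_\#w$ the density of the image of $w\dd\xi$ under $\pi$.

\begin{lemma}\label{push}
Let $\pi^r$ be $q_i^r$, $(q_i^r,y)$, or $(q_i^r,q_j^r)$ with $i\neq j$. For small $r\geq0$ and bounded $w$, the density $\pi^r_\#w$ exists, vanishes outside a fixed bounded set, and satisfies $\|\pi^r_\#w\|_\infty\leq C\|w\|_\infty$. If uniformly bounded functions $w_r$ converge to $w_0$ in $L^1(D)$, then $\pi^r_\#w_r\to\pi^0_\#w_0$ in $L^1$ and in $L^2$.
\end{lemma}

\begin{proof}
By \eqref{web}, we can complete $\pi^0$ into a linear isomorphism by adding linear forms. Completed by the same forms, the maps $\pi^r$ converge in $\Cont^1$ on the convex set $\overline D$. For small $r$ they are thus diffeomorphisms onto their images, with Jacobians bounded away from zero. Changing variables and integrating out the added coordinates gives the bound, and also the convergence when $w_r=w_0\in\Cont_c(D)$. The general case follows because $\pi^r_\#$ does not increase the $L^1$ norm.
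\end{proof}

We now discard the level sets of $q_i^r$ which carry too little of $S_r$.

\begin{lemma}\label{prune}
For small $r>0$, there are measurable sets $J_i^r\subset(-1,1)$ and $\Omega_r\subset S_r$ such that $q_i^r(\Omega_r)\subset J_i^r$, $|J_i^r|\to2$, $|D\setminus\Omega_r|\to0$, and
\[
G_i^r:=(q_i^r)_\#\big(\ee\ee^T\one_{\Omega_r}\big)\geq c\,\mathrm{Id}\quad\text{a.e.\ on }J_i^r,
\]
with $c$ independent of $r$. The inequality also holds for $r=0$, with $\Omega_0:=D$ and $J_i^0:=(-1,1)$.
\end{lemma}

\begin{proof}
Let $J_i^r$ be the subset of $(-1,1)$ where $(q_i^r)_\#\one_{S_r}\geq2\delta$. We have $(q_i^0)_\#\one_D\geq3\delta$ on $(-1,1)$, so Lemma~\ref{push} gives $|J_i^r|\to2$. Hence $\varepsilon_r:=\sum_j|q_j^r(D)\setminus J_j^r|\to0$. Put
\[
\Omega_r:=\{\xi\in S_r:\ q_j^r(\xi)\in J_j^r\text{ for all }j\}.
\]
Then $|S_r\setminus\Omega_r|\leq C\varepsilon_r$. The bound of Lemma~\ref{push} for the pairs $(q_i^r,q_j^r)$ gives
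\[
(q_i^r)_\#\one_{\Omega_r}\geq2\delta-C\varepsilon_r\geq\delta\quad\text{a.e.\ on }J_i^r.
\]

Let $w:=(q_i^r,y)_\#\one_{\Omega_r}$. Thus $0\leq w\leq C$, and $\int w(s,y)\dd y\geq\delta$ for a.e.\ $s\in J_i^r$. By compactness of the unit sphere of $\RR^E$, there is $\varepsilon>0$ such that the set $\{|y|\leq2:|\zeta\cdot\ee(y)|<\varepsilon\}$ has measure at most $\delta/(2C)$ for all unit vectors $\zeta$. Therefore
\[
\zeta^TG_i^r(s)\zeta=\int(\zeta\cdot\ee(y))^2w(s,y)\dd y\geq\varepsilon^2\delta/2.
\]
The same computation applies to $r=0$.
\end{proof}

\subsection{Closed range and compactness}
For $h=(h_1,\dots,h_N)\in L^2(\RR)^{NE}$, define
\[
V_rh:=\big(\one_{\Omega_r}\,h_i(q_i^r)\cdot\ee\big)_{i=1}^N\in L^2(D)^N,\qquad T_rh:=\sum_{i=1}^N(V_rh)_i.
\]
These operators are uniformly bounded. Let $\mathcal H_r$ be the subspace where each $h_i$ vanishes outside $J_i^r$. Restricting to $\mathcal H_r$ does not change their ranges, and Lemma~\ref{prune} gives $\|V_rh\|\geq c\|h\|$ on $\mathcal H_r$.

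The adjoint is $(T_r^*w)_i=(q_i^r)_\#(w\,\ee\,\one_{\Omega_r})$. Consequently,
\begin{equation}\label{normal}
T_r^*T_r=G_r+\mathcal K_r,
\end{equation}
where $G_r$ multiplies $h_i$ by $G_i^r$, and
\[
(\mathcal K_rh)_i(s)=\sum_{j\neq i}\int k_{ij}^r(s,s')h_j(s')\dd s',\qquad k_{ij}^r:=(q_i^r,q_j^r)_\#\big(\ee\ee^T\one_{\Omega_r}\big).
\]
By Lemma~\ref{push}, the kernels are bounded with bounded support, and $\mathcal K_r\to\mathcal K_0$ in Hilbert--Schmidt norm. Using compact cross terms to get a closed range is a familiar device for additive models \cite{BF}.

\begin{lemma}\label{closed}
The range of $T_r$ is closed, and the orthogonal projection onto it maps bounded functions to bounded functions.
\end{lemma}

\begin{proof}
On $\mathcal H_r$, the operator $G_r$ is invertible and $\mathcal K_r$ is compact. Thus $T_r^*T_r$ is Fredholm, and $T_r$ has closed range. If $T_rh$, with $h\in\mathcal H_r$, is the projection of a bounded function $w$, then $G_rh=T_r^*w-\mathcal K_rh$ by \eqref{normal}. Both terms on the right are bounded functions, hence so are $h$ and $T_rh$.
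\end{proof}

\begin{lemma}\label{compact}
Given $n$, there is a finite-dimensional space $Y$ of $N$-tuples of polynomials with the following properties.
\begin{enumerate}[label=\upshape(\roman*)]
\item It has a basis of homogeneous tuples, with at most $NE$ of each degree.
\item Let $r\to0$ along a sequence, and let $h^r\in\mathcal H_r$ be such that $V_rh^r$ is bounded and $T_rh^r=Q_r\one_{\Omega_r}$ with $Q_r\in\PP_n$. Then a subsequence of $V_rh^r$ converges in $L^2(D)^N$ to an element of $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the situation of (ii), $h^r$ is bounded in $L^2$, and $Q_r$ is bounded in $\PP_n$ because $|D\setminus\Omega_r|\to0$. After extraction, $h^r\to h$ weakly and $Q_r\to Q$. By Lemma~\ref{push} and the compactness of $\mathcal K_0$,
\[
G_rh^r=T_r^*Q_r-\mathcal K_rh^r
\]
converges strongly. The matrices $(G_i^r)^{-1}$, extended by zero outside $J_i^r$, are uniformly bounded and converge in measure. Hence $h^r\to h$ strongly. Moreover $V_r\to V_0$ strongly, as one checks on continuous functions. It follows that $V_rh^r\to v:=V_0h$, where
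\[
v_i=h_i(\theta_i\cdot\xi)\cdot\ee(y),\qquad v_1+\dots+v_N=Q\quad\text{on }D.
\]

We claim that each $h_i$ is a polynomial on $(-1,1)$. Differentiating $v_i$ along a vector $\zeta$, in the sense of distributions, replaces $h_i$ by $(\zeta\cdot\theta_i)h_i'+B_\zeta h_i$, where the constant matrix $B_\zeta$ satisfies $B_\zeta^{d'+1}=0$. Fix $i$, and for $j\neq i$ choose $\zeta_j$ with $\zeta_j\cdot\theta_j=0$ and $\zeta_j\cdot\theta_i=1$. The operator
\[
\partial_{\theta_i}^{n+1}\prod_{j\neq i}\partial_{\zeta_j}^{d'+1}
\]
annihilates $Q$ and all $v_j$ with $j\neq i$, hence also $v_i$. Thus $h_i$ is annihilated on $(-1,1)$ by a product of operators $\frac{\mathrm d}{\mathrm ds}+B=e^{-sB}\frac{\mathrm d}{\mathrm ds}e^{sB}$ with $B$ nilpotent. It is therefore a polynomial, of degree at most some $n'$ depending only on $n$, $N$ and $d'$.

Let $Y$ be spanned by the tuples whose only nonzero entry, in some position $i$, is $(\theta_i\cdot\xi)^jy^\alpha$ with $j\leq n'$ and $|\alpha|\leq d'$. It contains $v$. Each pair $(i,\alpha)$ contributes at most one tuple of a given degree, which proves (i).
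\end{proof}

\subsection{Annihilating functions}
The next proof selects good scales by means of a Gram determinant. We borrow this idea from the dimension bounds for harmonic functions of polynomial growth \cite{CM,Li}.

\begin{proposition}\label{annihilate}
Assume \eqref{web}. Let $S\subset O$ be compact with $|S|>0$, and let $X\subset\PP_n$ be a subspace with
\[
\dim X\geq2(n+1)NE.
\]
Then there exists $\psi\in L^\infty(S)$ such that $\int_S\psi\,h(q_i)\cdot\ee=0$ for all $i$ and all bounded Borel $h\colon\RR\to\RR^E$, whereas $\int_S\psi\,Q\neq0$ for some $Q\in X$.
\end{proposition}

\begin{proof}
Suppose that there is no such $\psi$, and let $\nu:=\dim X$.
\begin{enumerate}[wide]
\item Rescale at a density point of $S$ and fix a small $r$. For $Q\in X$, subtract from $\one_{\Omega_r}Q(\bar z+r\,\cdot)$ its projection onto the range of $T_r$. The remainder is bounded by Lemma~\ref{closed}, vanishes outside $\Omega_r$, and is orthogonal to that range. Its scalar product with $Q(\bar z+r\,\cdot)$ is its squared norm, so by our supposition it is zero. Applying this to a basis of $X$, we obtain a set $S'$ with $|S'|>0$ and a linear map $X\ni Q\mapsto h^Q\in L^2(\RR)^{NE}$ such that
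\[
Q=\sum_{i=1}^Nv_i^Q\quad\text{a.e.\ on }S',\qquad v_i^Q:=h_i^Q(q_i)\cdot\ee.
\]

\item We rescale again, and from now on $\bar z$, $D$, $\Omega_r$ and $Y$ refer to a density point of $S'$. Define
\[
\Lambda_r\colon X\to L^2(D)^N,\qquad\Lambda_rQ:=\big(\one_{\Omega_r}v_i^Q(\bar z+r\,\cdot)\big)_{i=1}^N.
\]
Lemma~\ref{compact} applies to every bounded sequence $\Lambda_rQ^r$ with $r\to0$ and $Q^r\in X$.

Fix a Euclidean norm on $X$, and let $\Delta(r):=\det(\Lambda_r^*\Lambda_r)^{1/2}$. For small $r$,
\[
\|\Lambda_rQ\|\geq c\,\|Q(\bar z+r\,\cdot)\|_{L^2(\Omega_r)}\geq c\,r^n|Q|,
\]
whence $\Delta(r)\geq c\,r^{n\nu}$. Given $\lambda\in(0,1)$, there is thus a sequence $r\to0$ along which
\begin{equation}\label{doubling}
\Delta(\lambda r)\geq\tfrac12\lambda^{n\nu}\Delta(r).
\end{equation}
Otherwise we would have $\Delta(\lambda^jr_0)\leq2^{-j}\lambda^{jn\nu}\Delta(r_0)$ for some $r_0$ and all $j$.

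\item Along this sequence, choose $Q_1^r,\dots,Q_\nu^r\in X$ such that the $\Lambda_rQ_l^r$ are orthonormal. By Lemma~\ref{compact}, we may assume that they converge to orthonormal elements $w_1,\dots,w_\nu$ of $Y$.

We have $\Lambda_{\lambda r}Q(\xi)=\Lambda_rQ(\lambda\xi)$ whenever $\xi\in\Omega_{\lambda r}$ and $\lambda\xi\in\Omega_r$. Since $\lambda D\subset D$, it follows that $\Lambda_{\lambda r}Q_l^r\to w_l(\lambda\,\cdot)$ in measure on $D$. This sequence is bounded in $L^2$. Indeed, if it were not, a normalised subsequence would tend to zero in measure, and to a unit vector in $L^2$ by Lemma~\ref{compact}. The same lemma now shows that the convergence holds in $L^2$. Therefore
\[
\frac{\Delta(\lambda r)}{\Delta(r)}=\|\Lambda_{\lambda r}Q_1^r\wedge\dots\wedge\Lambda_{\lambda r}Q_\nu^r\|\longrightarrow\|w_1(\lambda\,\cdot)\wedge\dots\wedge w_\nu(\lambda\,\cdot)\|.
\]

\item Dilation is diagonal in the homogeneous basis of $Y$. The limit above is thus at most $C\lambda^\Sigma$, where $\Sigma$ is the sum of the $\nu$ smallest degrees in this basis, and $C$ does not depend on $\lambda$. By Lemma~\ref{compact}~(i), the $l$-th smallest degree is at least $l/(NE)-1$, so that
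\[
\Sigma\geq\nu\Big(\frac{\nu+1}{2NE}-1\Big)>n\nu.
\]
For small $\lambda$, this contradicts \eqref{doubling}.\qedhere
\end{enumerate}
\end{proof}

\section{Movements of finite length}\label{sec4}

In this section we assume \eqref{poly}, \eqref{rigid} and $L<\infty$, with the parameterisation of Remark~\ref{param}. We fix an open ball $B\subset K$ of radius $\rho$.

\subsection{Crossings}
We view $\TT:=\{1,\dots,M\}\times[0,1]$ as a union of $M$ disjoint unit intervals of $\RR$. For $\tau=(j,t)$, let $u_\tau(x)$ be the signed distance from $\varphi_t(x)$ to $F_j$. It is an affine function of $x$ which is Lipschitz in $\tau$, and $H_\tau:=\{u_\tau=0\}$ is the wall as seen from the phantom. A \emph{crossing} of $x$ is a parameter $\tau$ with $u_\tau(x)=0$.

\begin{lemma}\label{crossings}
There are a set $U\subset B$ with $|U|>0$ and a $\Cont^1$ family of affine functions $(\tilde u_\tau)_{\tau\in\RR}$ such that, for every $x\in U$:
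\begin{enumerate}[label=\upshape(\roman*)]
\item $x$ has at most $C_pML/\rho$ crossings, where $C_p$ depends only on $p$;
\item each crossing $\tau$ of $x$ is an interior point of $\TT$ at which $u$ is differentiable, with $u_\tau=\tilde u_\tau$ and $\partial_\tau u_\tau(x)=\partial_\tau\tilde u_\tau(x)\neq0$;
\item $\varphi_t(x)$ never lies on two walls at once;
\item every neighbourhood of $x$ meets $U$ in a set of positive measure.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $(t,z)\mapsto\varphi_t^{-1}(z)$ is locally Lipschitz on $[0,1]\times F_j$. Its Jacobian is $|\partial_\tau u_\tau|$, evaluated at the image point, and this is at most $L$ on $B$. For Borel $\TT'\subset\TT$, the area formula \cite[Section 3.3]{EG} gives
\begin{equation}\label{area}
\int_B\#\{\tau\in\TT':u_\tau(x)=0\}\dd x=\int_{\TT'}\int_{H_\tau\cap B}|\partial_\tau u_\tau|\leq C_p\frac L\rho\,|B|\,|\TT'|.
\end{equation}
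Taking $\TT'=\TT$, we see that (i) holds on a set of positive measure.

A Lipschitz function agrees with a $\Cont^1$ function, together with its derivative, outside a set of arbitrarily small measure \cite[Section 6.6]{EG}. This provides $\tilde u$ and an exceptional set $\TT'$, to which we add the endpoints of $\TT$. If $|\TT'|$ is small enough, then by \eqref{area} a set of positive measure remains after removing all points with a crossing in $\TT'$.

Points with a crossing at which $\partial_\tau u_\tau(x)=0$ form a null set, again by the area formula. Points violating (iii) lie in locally Lipschitz images of the sets $[0,1]\times(F_j\cap F_{j'})$, which have dimension at most $p-1$. We remove these null sets, and finally the null set of points violating (iv).
\end{proof}

\subsection{Existence of ghosts}
The set $U$ may be nowhere dense, in which case it supports no continuous function other than zero. We get around this with splines. Their integrals over a half-space are given by formulas involving only their knots, so it is enough that the knots lie in $U$.

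\begin{theorem}\label{main}
Assume \eqref{poly}, \eqref{rigid} and $L<\infty$. For every $k\in\NN$ and every open ball $B\subset K$ of radius $\rho$, there is a nonzero ghost $g\in\Cont^k_c(B)$. More precisely, $\int gQ\neq0$ for a polynomial $Q$ with
\[
\deg Q\leq C\Big(1+\frac{ML}\rho\Big)^{1/(p-1)},
\]
where $C$ depends only on $p$, $d$ and $k$.
\end{theorem}

\begin{proof}
Set $\kappa:=k+2$, $\mathcal G:=\{0,\dots,\kappa\}^p$ and $d':=d+p\kappa$.
\begin{enumerate}[wide]
\item \emph{Localisation.} Choose $x_0\in U$ so that the number $N_0$ of \emph{distinct} hyperplanes $H_\tau$ through $x_0$ is maximal. Number its crossings $\tau_1,\tau_2,\dots$ so that $H_{\tau_1},\dots,H_{\tau_{N_0}}$ are distinct, and define $i(l)\leq N_0$ by $H_{\tau_l}=H_{\tau_{i(l)}}$. Let $\theta_l:=\nabla u_{\tau_l}$. The vectors $\theta_1,\dots,\theta_{N_0}$ are pairwise independent. In generic orthonormal coordinates,
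\begin{equation}\label{generic}
\theta_l\cdot\alpha\neq\theta_l\cdot\alpha'\qquad\text{for all $l$ and all distinct }\alpha,\alpha'\in\mathcal G.
\end{equation}
In particular, no coordinate of $\theta_l$ vanishes.

By Lemma~\ref{crossings}, compactness and the implicit function theorem, there are small disjoint compact intervals $I_l\subset\TT$ centred at $\tau_l$, and then an open ball $B'\subset B$ centred at $x_0$, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item For $x\in B'$, all crossings of $x$ are interior to the intervals $I_l$, and $u_\tau(x)$ has opposite signs at the two ends of each $I_l$.
\item For $x\in B'$, the equation $\tilde u_\tau(x)=0$ has a unique solution $\tau=q_l(x)$ in $I_l$. The function $q_l$ is $\Cont^1$, and $\nabla q_l(x_0)$ is a nonzero multiple of $\theta_l$.
\item For $\tau\in I_l$, no coordinate of $\nabla u_\tau$ or $\nabla\tilde u_\tau$ vanishes, and $H_\tau\neq H_{\tau'}$ whenever $\tau'\in I_{l'}$ with $i(l')\neq i(l)$.
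\item Each ball $\varphi_t(B')$ meets at most one wall.
\end{enumerate}
By (d), each $a_i\circ\varphi_t$ is a.e.\ on $B'$ of the form $P'+P\one_{\{u_\tau>0\}}$ with $P,P'\in\PP_d$. By (a), the indicator is constant on $B'$ unless $\tau$ lies in some $I_l$. A function $g\in\Cont_c^k(B')$ is therefore a ghost as soon as it is orthogonal to the functions
\begin{equation}\label{tests}
P\quad\text{and}\quad P\one_{\{u_\tau>0\}},\qquad P\in\PP_d,\quad\tau\in\textstyle\bigcup_lI_l.
\end{equation}
If $N_0=0$, we take $Q=x_1^{d+1}$ and $g=\partial_1^{d+1}\chi$, where $\chi\in\Cont_c^\infty(B')$ has nonzero integral. From now on, $N_0\geq1$.

\item \emph{Half-spaces as superpositions.} Let $x\in U\cap B'$. By (a), it has a crossing in each $I_l$. By Lemma~\ref{crossings}~(ii) and (b), any such crossing equals $q_l(x)$. Since $x$ lies on at most $N_0$ distinct hyperplanes, (c) forces
\[
H_{q_l(x)}=H_{q_{i(l)}(x)}.
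\]
If $x'\in U\cap B'$ satisfies $q_{i(l)}(x')=q_{i(l)}(x)$, then $x'$ lies on this hyperplane too, and so $q_l(x')=q_l(x)$.

For $\tau\in I_l$, the sign of $u_\tau(x)$ is determined by the position of $\tau$ relative to $q_l(x)$, because the signs at the ends of $I_l$ are constant on $B'$. It thus depends on $x$ only through $q_{i(l)}(x)$. For any compact $S\subset U\cap B'$ we obtain
\begin{equation}\label{side}
\one_{\{u_\tau>0\}}=\chi_\tau(q_{i(l)})\quad\text{on }S,\qquad\tau\in I_l,
\end{equation}
where $\chi_\tau$ is the indicator of the $\sigma$-compact set $q_{i(l)}(S\cap\{u_\tau>0\})$. Note that this holds for every $\tau\in I_l$, including those where $u_\tau\neq\tilde u_\tau$.

\item \emph{Splines.} Let $b$ be the convolution of $\kappa$ copies of $\one_{[0,1]^p}$. This tensor product B-spline is $\Cont^k$ and supported in $[0,\kappa]^p$. Moreover, $(\partial_1\cdots\partial_p)^\kappa b$ is a linear combination of Dirac masses on $\mathcal G$. For $\eta>0$, put
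\[
\mathcal B\phi(x,\eta):=\eta^{p\kappa}\int b(\zeta)\,\phi(x+\eta\zeta)\dd\zeta.
\]
The operator $\mathcal B$ is injective on polynomials, and maps $\PP_n$ to polynomials in $(x,\eta)$ of degree at most $n+p\kappa$. If $\phi$ is locally bounded and $\phi=(\partial_1\cdots\partial_p)^\kappa\Phi$ with $\Phi$ continuous, integration by parts gives
\begin{equation}\label{knots}
\mathcal B\phi(x,\eta)=\sum_{\alpha\in\mathcal G}c_\alpha\Phi(x+\eta\alpha),
\end{equation}
with constants $c_\alpha$.

Let $\phi=P\one_{\{u_\tau>0\}}$ be as in \eqref{tests}. By (c), each coordinate direction is transverse to $H_\tau$, so we may integrate in that direction starting from $H_\tau$. Doing so $\kappa$ times in each direction produces a continuous primitive $\Phi=\tilde P\one_{\{u_\tau>0\}}$, with $\tilde P\in\PP_{d'}$.

\item \emph{Choice of the coefficients.} Consider the $N:=N_0(\kappa+1)^p$ functions
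\[
q_{i,\alpha}(x,\eta):=q_i(x+\eta\alpha),\qquad i\leq N_0,\quad\alpha\in\mathcal G.
\]
Their gradients at $(x_0,0)$ are nonzero multiples of $(\theta_i,\theta_i\cdot\alpha)$. By \eqref{generic}, they satisfy \eqref{web} on a neighbourhood $O\subset\RR^{p+1}$ of $(x_0,0)$. We take $O$ so small that $x+\eta[0,\kappa]^p\subset B'$ for $(x,\eta)\in O$.

By Lemma~\ref{crossings}~(iv), there is a compact $S\subset U\cap B'$ with $|S|>0$ and $S\times\{0\}\subset O$. Translations are continuous in $L^1$. Hence, for small $\eta_0>0$, the compact set
\[
\tilde S:=\{(x,\eta):\ \eta_0\leq\eta\leq2\eta_0,\ x+\eta\alpha\in S\text{ for all }\alpha\in\mathcal G\}
\]
is contained in $O$ and has positive measure.

Here $y=(x_2,\dots,x_p,\eta)$. By (b) and (c), the identity $\tilde u_{q_{i,\alpha}(x,\eta)}(x+\eta\alpha)=0$ expresses $x_1$ as an affine function of $y$, whose coefficients are bounded continuous functions of $q_{i,\alpha}$. Every polynomial of degree at most $d'$ in $(x,\eta)$ can thus be written on $O$ as $h(q_{i,\alpha})\cdot\ee(y)$, for any chosen $(i,\alpha)$. Together with \eqref{side} and \eqref{knots}, this shows that for each $\phi$ in \eqref{tests},
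\[
\mathcal B\phi=\sum_{i,\alpha}h_{i,\alpha}(q_{i,\alpha})\cdot\ee\quad\text{on }\tilde S,
\]
with bounded Borel functions $h_{i,\alpha}$.

The space $X:=\mathcal B\PP_n$ has dimension $\binom{n+p}p\geq(n+1)^p/p!$. Proposition~\ref{annihilate} applies to it as soon as
\[
\binom{n+p}p\geq2(n+p\kappa+1)NE,
\]
and this holds for some $n\leq CN_0^{1/(p-1)}$. We obtain $\psi\in L^\infty(\tilde S)$ and $Q\in\PP_n$ such that $\int\psi\,\mathcal BQ\neq0$, while $\int\psi\,\mathcal B\phi=0$ for each $\phi$ in \eqref{tests}.

\item \emph{Conclusion.} The function
\[
g(x'):=\int_{\tilde S}\psi(x,\eta)\,\eta^{p\kappa-p}\,b\Big(\frac{x'-x}\eta\Big)\dd x\dd\eta
\]
belongs to $\Cont_c^k(B')$ and satisfies $\int g\phi=\int\psi\,\mathcal B\phi$. It is therefore a ghost with $\int gQ\neq0$. Finally, $N_0\leq C_pML/\rho$ by Lemma~\ref{crossings}~(i).\qedhere
\end{enumerate}
\end{proof}

In particular, any image $\mu$ whose density is bounded away from zero on some ball is indistinguishable, at every dose, from the images $\mu+\varepsilon g$ with $\varepsilon$ small.

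\begin{remark}
Formula \eqref{knots} also holds when $\phi$ is the surface measure on $H_\tau$, $\tau\in I_l$, with $\Phi$ a multiple of $\max(u_\tau,0)^{p\kappa-1}$. Hence $g$ has zero integral over every $H_\tau$. Any rectifiable curve of hyperplanes is traced by one wall under some rigid movement of finite length. Consequently, \emph{no rectifiable curve of hyperplanes is a set of uniqueness for the Radon transform on $\Cont_c^k(B)$}.
\end{remark}

\section{Movements which determine the image}\label{sec5}

\subsection{General approach}
We now use a single detector, and assume that it is a strip:
\begin{equation}\label{strip}
a_1(x)=a(x_1),\qquad a\in\Cont_c(\RR),\quad a\geq0,\quad a\neq0.
\end{equation}
A triangular or trapezoidal profile satisfies both \eqref{poly} and \eqref{strip}.

Choose rationally independent reals $\lambda_1,\dots,\lambda_p$. For $\vartheta\in[0,1]$, let $\Theta(\vartheta)$ be the unit vector in the direction of $(e^{\lambda_1\vartheta},\dots,e^{\lambda_p\vartheta})$, and let $R(\vartheta)\in SO(p)$ be a smooth family with first row $\Theta(\vartheta)$. In the position $x\mapsto R(\vartheta)x+ce_1$, a measure $\sigma\in\MM(K)$ produces the intensity
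\[
F(\vartheta,c):=\int_Ka(\Theta(\vartheta)\cdot x+c)\dd\sigma(x).
\]
It vanishes for $|c|\geq c_0$, with $c_0$ independent of $\sigma$. Our movements will be paths in the rectangle $[0,1]\times[-c_0,c_0]$, on which the position is a Lipschitz function of $(\vartheta,c)$. We call the segment $\{\vartheta\}\times[-c_0,c_0]$ a \emph{pass}.

The following lemma is a version of the classical moment argument \cite{Renyi}.

\begin{lemma}\label{moments}
For each $j\in\NN$ there is a polynomial $P_j$, independent of $\sigma$, such that
\[
m_j(\vartheta):=\int_K(\Theta(\vartheta)\cdot x)^j\dd\sigma(x)=\int_{-c_0}^{c_0}P_j(c)F(\vartheta,c)\dd c.
\]
If $m_j$ has at least $\binom{j+p-1}{p-1}$ zeros, counted with multiplicity, then all moments of $\sigma$ of order $j$ vanish.
\end{lemma}

\begin{proof}
The map $P\mapsto\int P(c)\,a(\,\cdot+c)\dd c$ is triangular on polynomials of one variable, with diagonal entries $\pm\int a\neq0$. We take for $P_j$ the preimage of the monomial of degree $j$. Up to a positive analytic factor,
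\[
m_j(\vartheta)=\sum_{|\alpha|=j}\frac{j!}{\alpha!}\,\scl{\sigma}{x^\alpha}\,e^{(\alpha\cdot\lambda)\vartheta}.
\]
The $\binom{j+p-1}{p-1}$ exponents are distinct. By Rolle's theorem, a nontrivial real exponential sum has fewer zeros than terms.
\end{proof}

\subsection{Finitely many translations}

\begin{corollary}\label{length}
Assume \eqref{poly} and \eqref{strip}. Let $L_n$ be the infimum of the lengths of rigid movements which determine the moments up to order $n$. There are $c,C>0$, depending only on $K$ and the detectors, such that for all large $n$,
\[
c\,n^{p-1}\leq L_n\leq C\,n^{p-1}.
\]
\end{corollary}

\begin{proof}
If a movement of length $L$ determines these moments, the polynomial $Q$ of Theorem~\ref{main} has degree larger than $n$. This gives the lower bound. For the upper bound, run through $\binom{n+p-1}{p-1}$ distinct passes and apply Lemma~\ref{moments} to each $j\leq n$.
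\end{proof}

\subsection{Almost Lipschitz movements}
Theorem~\ref{main} applies to every Lipschitz rigid movement. No weaker modulus of continuity is enough for its conclusion.

\begin{theorem}\label{rough}
Assume \eqref{strip}. Let $\omega\colon(0,1]\to(0,\infty)$ be nondecreasing, with $\omega(h)/h\to\infty$ as $h\to0$. Then there is a rigid movement with
\[
\|\varphi_t-\varphi_{t'}\|\leq C\,\omega(|t-t'|),\qquad t\neq t',
\]
whose only ghost in $\MM(K)$ is zero. For this movement, maximum likelihood is almost surely consistent for every image.
\end{theorem}

\begin{proof}
Let $C_0:=2c_0$ and $C_{l+1}:=3C_l+2$. Choose $\varepsilon_l\in(0,1]$ with $\varepsilon_{l+1}\leq\varepsilon_l/2$ and
\[
\omega(h)\geq(C_l+4)h,\qquad0<h\leq\varepsilon_l.
\]
Then choose reciprocals of integers $\delta_l$ with $(C_l+1)\delta_l\leq\varepsilon_{l+1}$.

Let $\gamma_0$ run through the pass $\vartheta=0$ at constant speed. Given a $C_l$-Lipschitz path $\gamma_l$, cut $[0,1]$ into intervals of length $\delta_l$. On each of them, let $\gamma_{l+1}$ do the following at constant speed: follow the corresponding arc of $\gamma_l$, step by $(\delta_l,0)$, follow the translated arc backwards, step back, and follow the arc again.

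The path $\gamma_{l+1}$ is $C_{l+1}$-Lipschitz, and $\|\gamma_{l+1}-\gamma_l\|_\infty\leq(C_l+1)\delta_l$. It stays in the rectangle since $\sum\delta_l\leq1$. The paths thus converge uniformly to some $\gamma$, with $\|\gamma-\gamma_l\|_\infty\leq2\varepsilon_{l+1}$. If $h=|t-t'|\in(\varepsilon_{l+1},\varepsilon_l]$, then
\[
|\gamma(t)-\gamma(t')|\leq C_lh+4\varepsilon_{l+1}\leq\omega(h).
\]
The case $h>\varepsilon_0$ is absorbed in the constant $C$.

The range of $\gamma_{l+1}$ contains that of $\gamma_l$ and its translate by $(\delta_l,0)$. The compact range of $\gamma$ contains all these increasing ranges, hence infinitely many passes. For a ghost, each $m_j$ then has infinitely many zeros. By Lemma~\ref{moments} all its moments vanish, so it is zero. Consistency follows from Proposition~\ref{consistent}.
\end{proof}

\subsection{A translation with a tremor}
Theorem~\ref{main} also fails for $k=\infty$.

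\begin{theorem}\label{tremor}
Assume \eqref{strip}. There is a Lipschitz rigid movement with no nonzero ghost in $\Cont_c^\infty(\RR^p)$. Its translation part moves monotonically along a segment, and its rotation part has arbitrarily small length.
\end{theorem}

\begin{proof}
Let $0<\varepsilon\leq1$, and let $(c_l)_{l\geq1}$ be a dense sequence of distinct points in $[-c_0,c_0]$. Attach the teeth $[0,\varepsilon2^{-l}]\times\{c_l\}$ to the pass $\vartheta=0$. The path which follows the pass, going back and forth along each tooth, has length $2c_0+2\varepsilon$, and the variation of $\vartheta$ along it is $2\varepsilon$. We parameterise it at constant speed.

Let $g\in\Cont_c^\infty(\RR^p)$, supported in $K$, be a ghost. The function
\[
F(\vartheta,c)=\int a(x_1)\,g\big(R(\vartheta)^{-1}(x-ce_1)\big)\dd x
\]
is smooth and vanishes on the teeth. All its derivatives in $\vartheta$ thus vanish at the points $(0,c_l)$, and by density on the whole pass. By Lemma~\ref{moments}, each $m_j$ has a zero of infinite order at $\vartheta=0$, and all moments of $g$ vanish.
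\end{proof}

For a piecewise polynomial profile, this one movement has nonzero ghosts in every $\Cont_c^k$, and none in $\Cont_c^\infty$.

\begin{remark}
In dimension three, a detector is usually modelled by a tube $a_1(x)=a(x_1)\tilde a(x_2)$. If $\tilde a$ is a symmetric triangle or trapezoid, suitable translates of it sum to a constant. Repeating a movement with finitely many offsets in $x_2$ then yields the data of the strip \eqref{strip}, and changes lengths and moduli of continuity by constant factors. Corollary~\ref{length}, Theorem~\ref{rough} and the first claim of Theorem~\ref{tremor} therefore hold for such tubes.
\end{remark}

\section{Discussion and perspectives}\label{sec6}

\subsection{Possible generalisations}
The existence of ghosts in Theorem~\ref{main} extends to any path of invertible affine maps of finite length. The only change in the proof is a bounded factor $1/|\nabla u_\tau|$ in \eqref{area}. Multiplying each $a_i$ by a positive function of time, as one does to model decay or attenuation along a line of response, does not alter the ghosts.

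\subsection{Role of the detector profile}
Assumption \eqref{poly} cannot be dropped. In the plane, take $a_1(x)=e^{-x_1^2/2}$, and let $\varphi_t$ be the rotation by $2\pi t$ followed by the translation by $te_1$. Write $\theta(t)$ for the first row of this rotation. For a ghost $\sigma$, the function $\beta_1^\sigma$ extends analytically to $\RR$, so it vanishes everywhere. Evaluating it at $t+l$ gives
\[
\int_Ke^{-l\,\theta(t)\cdot x}\,e^{-(\theta(t)\cdot x+t)^2/2}\dd\sigma(x)=0,\qquad l=0,1,2,\dots
\]
By the Weierstrass theorem, the projection of $\sigma$ on each direction $\theta(t)$ vanishes, and so $\sigma=0$. Exact identifiability can thus be gained by blurring a detector. Our results do not cover solid-angle responses, which are piecewise analytic but not piecewise polynomial.

\subsection{Role of rigidity}
Theorem~\ref{main} does not extend to general diffeomorphisms either. Assume \eqref{poly}, and that $\sum_i|\nabla a_i|>0$ a.e.\ on $K$. Take smooth compactly supported vector fields $v_l$ which are dense in $\Cont(K)^p$, and set
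\[
\varphi_t:=\mathrm{Id}+\sum_l\varepsilon_l(t)\,v_l,
\]
where the $\varepsilon_l\geq0$ are nonzero bump functions with disjoint supports in $[0,1]$. If they are small enough, this is a smooth path of diffeomorphisms, as close to the identity as we wish. An integrable ghost $g$ satisfies $\int g(x)\,a_i(x+\varepsilon v_l(x))\dd x=0$ for all small $\varepsilon\geq0$. Differentiating at $\varepsilon=0$ gives $\int g\,\nabla a_i\cdot v_l=0$ for all $i$ and $l$, whence $g=0$.

\subsection{From identifiability to resolution}
All our results concern the limit of infinite dose, and we claim no stability for the movements of Section~\ref{sec5}. Likewise, the proof of Theorem~\ref{main} gives no lower bound on the size of the ball $B'$. It is therefore open whether every rigid movement of large length $L$ leaves two indistinguishable probability measures at Wasserstein distance at least $c\,L^{-1/(p-1)}$, as Corollary~\ref{length} suggests. We also do not know whether the movement in Theorem~\ref{tremor} can be taken of class $\Cont^1$ when the profile is piecewise polynomial.

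\end{document}
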